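# Doubly robust matching for sparse nonlinear confounding: minimax exponents for a constant treatment effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching on the propensity and prognostic scores removes confounding when either score is correct. We ask how much of this protection survives in high dimensions when no functional form is assumed. Suppose that the outcome is bounded, overlap is strict and the treatment effect is constant. Suppose also that at least one of the two scores is an arbitrary function of $s$ unknown covariates among $P\ge 2s$ binary covariates. The other score and the covariate distribution are unrestricted. With $N$ observations, $2^s=N^{\kappa+o(1)}$ and $\log P=N^{o(1)}$, we determine the minimax exponent for every $\kappa\neq1$. For $\kappa<1$ the minimax error is of order $N^{-1/2}$, with no logarithmic loss. The exponent then drops discontinuously from $1/2$ to $1/4$, and equals $1-3\kappa/4$ for $1<\kappa<4/3$. In this range it is attained by matching in chains of four units. For $\kappa>4/3$ no estimator is uniformly consistent. If both scores are sparse, the jump disappears and the threshold moves to $3/2$.

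## 1 Introduction

An observational study can be adjusted for confounding through the propensity score (Rosenbaum and Rubin, 1983) or through the prognostic score (Hansen, 2008). Building on Leacy and Stuart (2014), Antonelli, Cefalu, Palmer and Agniel (2018) proposed matching on lasso estimates of both when there are more covariates than observations. Their identification theorem is nonparametric: a correct score remains sufficient when any other function of the covariates is added to it. Their stated rate of $\sqrt{\log P/N}$, however, needs one score to follow a sparse generalized linear model.

Their simulations suggested two things beyond that theory. The error appeared to decrease like $N^{-1/2}$, and matching removed much of the bias from nonlinear confounding. They also doubted that models with general interactions could be used in high dimensions. This raises a basic question. If one of the two scores depends on few covariates, in a completely unknown way, how accurately can the treatment effect be estimated?

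Later work does not settle this question. Yang and Zhang (2023) match on a fixed number of parametric candidate scores, following the multiply robust approach of Han and Wang (2013). Double selection (Belloni et al., 2014) gives root-$N$ inference when both regressions have fewer than about $\sqrt N$ terms, and Athey et al. (2018) and Liu et al. (2023) need such sparsity of only one regression. An arbitrary function of $s$ binary covariates has $K=2^s$ terms, so these guarantees stop near $K=\sqrt N$. Double machine learning and its structure-agnostic optimality theory (Chernozhukov et al., 2018; Jin et al., 2025; Hu and Simchi-Levi, 2026) describe the error in terms of how well the scores can be learned. When $K\gg N$, they cannot be learned uniformly well at all.

Much larger models can be handled if the relevant covariates are known. Cattaneo et al. (2018) allow the number of regressors to be proportional to $N$. Closest to our setting, Zeng et al. (2024) estimate a constant effect with error of order $N^{-1/2}+\sqrt K/N$ from a known stratification with $K$ levels. Consistency is then possible whenever $K=o(N^2)$.

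We treat the case where the relevant covariates are unknown. For bounded outcomes, strict overlap, a constant effect, $P\ge2s$ and $\log P=N^{o(1)}$, we obtain the following minimax errors. Here $\delta>0$ is fixed, and the last column holds up to a power of $s\log P$.

| Assumption | $K\le N^{1-\delta}$ | $K\ge N^{1+\delta}$ |
|---|---|---|
| At least one score is sparse | $N^{-1/2}$ | $\min(1,\,K^{3/4}/N)$ |
| Both scores are sparse | $N^{-1/2}$ | $\min(1,\,K/N^{3/2})$ |

Thus doubly robust root-$N$ estimation extends from about $\sqrt N$ terms to almost $N$ terms, with no condition on the covariate distribution. Beyond $N$ terms the accuracy falls abruptly, although about $2^{3s/4}$ observations still suffice for any fixed accuracy. The estimator in that range does not match one unit on two scores at once. It links four units in a chain, using a single candidate score for each link. Our estimators search over subsets of covariates, so the results concern statistical limits rather than fast computation.

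Several tools are borrowed. Choosing a working model because its estimate is stable when the other model is varied goes back to Robins et al. (2007) and Cui and Tchetgen Tchetgen (2024), and resembles the method of Goldenshluger and Lepski (2011). Our root-$N$ argument combines this with the idea behind the weak regularity lemma (Frieze and Kannan, 1999) and with stable randomized selection (McSherry and Talwar, 2007; Dwork et al., 2015). The lower bounds use moment matching by duality (Lepski et al., 1999; Wu and Yang, 2016). Our moments are indexed by trees, and we use the linear independence of homomorphism densities (Lovász, 2012).

## 2 Methodology and minimax results

### 2.1 Notation and framework

We observe $N$ independent copies of an outcome $Y$, a treatment $W\in\{0,1\}$ and covariates $X$. Let $\varphi(X)=\Pr(W=1\mid X)$ and $\Psi(X)=E(Y\mid W=0,X)$. Throughout, for a fixed $\epsilon\in(0,1/4]$, we assume

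$$
|Y|\le1,\qquad \epsilon\le\varphi(X)\le1-\epsilon,\qquad E(Y\mid W,X)=\Psi(X)+\tau W. \tag{1}
$$

Hence $|\Psi|\le1$ and $|\tau|\le2$. Under SUTVA and strong ignorability, $\tau$ is the average treatment effect and $\Psi$ is the prognostic score $E\{Y(0)\mid X\}$. Positive constants $c,C$ may change from line to line and depend only on $\epsilon$ unless we say otherwise.

A *stratification* is a function $S$ of $X$ with at most $K$ values. It is *balancing* if $\varphi(X)$ is a function of $S(X)$, and *prognostic* if $\Psi(X)$ is. A *library* is a given collection of $J\ge2$ stratifications.

Our main example has $X\in\{0,1\}^P$ and $1\le s\le P/2$. The library consists of all subvectors of length $s$, so $K=2^s$ and $J=\binom Ps$. Let $\mathcal M_{\rm one}$ be the set of laws satisfying (1) for which at least one of $\varphi,\Psi$ depends on at most $s$ coordinates. Let $\mathcal M_{\rm both}$ be the subset for which each does. The corresponding minimax errors, $\inf_{\hat\tau}\sup E|\hat\tau-\tau|$, are denoted by $R_{\rm one}$ and $R_{\rm both}$.

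### 2.2 Identification and double robustness in matched chains

When $K\gg N$, there may be no two units that agree on two stratifications at once. We therefore use a weaker kind of match. An $(S,S')$-*quadruplet* consists of four distinct units, labelled $1,2,3,4$, such that

$$
S'(X_1)=S'(X_2),\qquad S(X_2)=S(X_3),\qquad S'(X_3)=S'(X_4).
$$

An $(S,S')$-*triplet* omits unit 4. We call both *chains*. Define

$$
\begin{aligned}
G_{\rm bal}(t)&=(W_2-W_3)\{Y_2-Y_1-t(W_2-W_1)\},\\
G_{\rm prog}(t)&=(W_2-W_1)\{Y_2-Y_3-t(W_2-W_3)\},\\
U_{\rm bal}&=(W_2-W_3)(W_1-W_4),\\
U_{\rm prog}&=(Y_2-Y_3)(Y_1-Y_4)\textstyle\prod_{i=1}^4(1-W_i).
\end{aligned}
$$

**Lemma 1:** *Assume (1), and write $\varphi_i=\varphi(X_i)$ and $\Psi_i=\Psi(X_i)$. Conditionally on the covariates,*

$$
\begin{aligned}
E\,G_{\rm bal}(t)&=(\varphi_2-\varphi_3)(\Psi_2-\Psi_1)+(\tau-t)d,\\
E\,G_{\rm prog}(t)&=(\varphi_2-\varphi_1)(\Psi_2-\Psi_3)+(\tau-t)d,\\
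E\,U_{\rm bal}&=(\varphi_2-\varphi_3)(\varphi_1-\varphi_4),\\
E\,U_{\rm prog}&=(\Psi_2-\Psi_3)(\Psi_1-\Psi_4)\textstyle\prod_i(1-\varphi_i),
\end{aligned}
$$

*where $d=\varphi_2(1-\varphi_1)(1-\varphi_3)+(1-\varphi_2)\varphi_1\varphi_3\ge\epsilon^2$.*

*Proof:* The units are conditionally independent, and $Y_i-\Psi_i-\tau W_i$ has mean zero given all covariates and treatments. Also, $(W_2-W_3)(W_2-W_1)$ is the indicator that $W_2$ differs from both $W_1$ and $W_3$. The formulas follow by expanding. ∎

The $G$ statistics are matched versions of the usual doubly robust product moment (Robins and Rotnitzky, 2001). They handle a comparison between a candidate balancing score and a candidate prognostic score. The $U$ statistics handle two candidates for the *same* role. For example, if $S'$ is balancing, then $E\,U_{\rm bal}=(\varphi_2-\varphi_3)^2$. This square measures the failure of $S$ on exactly the pair used for estimation.

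### 2.3 Definition of the estimators

**Chain matching.** For each ordered pair $(S,S')$ in the library, including $S=S'$, choose a maximal family of disjoint quadruplets using only the covariates. A greedy choice suffices. Let a bar with superscript $S,S'$ denote the average over that family, taken to be zero if the family is empty. The *quadruplet matching estimator* $\hat\tau_4$ is the $t$-coordinate of a minimizer of

$$
\Lambda(S,r,t)=\max_{S'}\ \max\Big\{\big|\bar U_r^{S,S'}\big|,\ \big|\bar G_r^{S,S'}(t)\big|\Big\}
$$

over $S$ in the library, roles $r\in\{{\rm bal},{\rm prog}\}$ and $t\in[-2,2]$.

The *triplet matching estimator* $\hat\tau_3$ uses maximal families of disjoint triplets instead. It minimizes $\max_{S'}|\bar G_{\rm bal}^{S,S'}(t)|$ over $S$ and $t\in[-2,2]$.

**Stabilized adjustment.** With fewer strata than observations, we can adjust for several candidates additively. This construction applies to any linear spaces $H_1,\dots,H_J$ of functions of $X$, each of dimension at most $K$. A stratification corresponds to the span of its stratum indicators.

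Here $W$ and $Y$ denote the data vectors in $\mathbb R^N$. For $A\subset\{1,\dots,J\}$, let $Q_A$ be the least squares residual projection for the regressors in $\sum_{j\in A}H_j$. Put $\ell=\lceil\log(JN)\rceil$ and

$$
\hat\tau_A=\frac{W'Q_AY}{W'Q_AW},\qquad 
\Gamma(A)=\frac{\|Q_AW\|^2+\|Q_AY\|^2}{N}+\frac{|A|}{\ell},
$$

with $0/0=0$. The estimator has two steps.

1. Draw $\hat A$ from the sets of size at most $4\ell$, with probability proportional to $\exp\{-5\ell^3\Gamma(A)\}$.
2. Minimize $\max_k|\hat\tau_{\hat A\cup\{j,k\}}-t|$ over $j$ and $t\in[-2,2]$. Call the minimizing value $\hat\tau_{\rm st}$.

The first step need not find a correct score. It ensures that no two further candidates explain much variation, so the estimates compared in the second step share most of their noise.

### 2.4 Minimax rates

**Theorem 1:** *Consider the sparse models of Section 2.1, with $P\ge 2s$, $K=2^s$ and $\ell=\lceil\log\{N\binom Ps\}\rceil$.*

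*(a) If $8K\ell\le N$ and $\ell^8\le N$, then*
$$cN^{-1/2}\le R_{\rm both}\le R_{\rm one}\le CN^{-1/2}.$$

*(b) For every $\delta>0$ there are $c_\delta>0$ and $N_\delta$ such that, if $N\ge N_\delta$ and $K\ge N^{1+\delta}$,*

$$
\begin{aligned}
c_\delta\min\Big(1,\frac{K^{3/4}}{N}\Big)&\le R_{\rm one}\le C\,\frac{K^{3/4}}{N}(s\log P)^{1/4},\\
c_\delta\min\Big(1,\frac{K}{N^{3/2}}\Big)&\le R_{\rm both}\le C\,\frac{K}{N^{3/2}}(s\log P)^{1/2}.
\end{aligned}
$$

Substituting $K=N^{\kappa+o(1)}$ and $\log P=N^{o(1)}$ gives the exponents in the abstract. In particular, $R_{\rm one}$ is of order $N^{-1/2}$ for every $\kappa<1$, and is of larger order than $N^{-1/4}$ for every $\kappa>1$.

Theorem 1 follows from three results that are not restricted to binary covariates. They are proved in Appendices A, B and C.

**Theorem 2:** *Assume (1), $8K\ell\le N$ and $\ell^8\le N$. Let $\Delta$ be the smallest $L^2$ distance, under the law of $X$, from either $\varphi$ or $\Psi$ to any one of $H_1,\dots,H_J$. Then*
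$$E|\hat\tau_{\rm st}-\tau|\le C(N^{-1/2}+\Delta).$$

For example, let $X\in[0,1]^P$ with $\log P=N^{o(1)}$, and fix $s$ and $\alpha>s/2$. Suppose either score lies in a fixed $\alpha$-Hölder ball of functions of $s$ unknown coordinates. Piecewise polynomials with $K\asymp N^{s/(2\alpha)}$ give $\Delta=O(N^{-1/2})$. The error is then $O(N^{-1/2})$, with no smoothness of the other score and no condition on the law of $X$.

**Theorem 3:** *Assume (1) and $K\ge N\ge4$.*

*(a) If the library contains a balancing stratification or a prognostic one, then*
$$E|\hat\tau_4-\tau|\le C(K^3\log J/N^4)^{1/4}.$$

*(b) If it contains one of each, then*
$$E|\hat\tau_3-\tau|\le C(K^2\log J/N^3)^{1/2}.$$

**Theorem 4:** *Let $X=(S_1,S_2)\in\{1,\dots,K\}^2$ and $Y\in\{-1,1\}$, and assume (1). For every $\delta>0$ there are $c_\delta>0$ and $N_\delta$ such that the following hold when $N\ge N_\delta$ and $K\ge N^{1+\delta}$.*

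*(a) Over the laws for which $S_1$ or $S_2$ is balancing, the minimax error is at least $c_\delta\min(1,K^{3/4}/N)$. The same holds with "prognostic" in place of "balancing".*

*(b) Over the laws for which $S_1$ or $S_2$ is both balancing and prognostic, it is at least $c_\delta\min(1,K/N^{3/2})$.*

The slow rate for $\mathcal M_{\rm one}$ therefore persists even if we are told which score is sparse and are given just two possibilities for its support. For two candidates, Theorems 3 and 4 agree up to constants.

*Proof of Theorem 1:* The upper bounds are Theorem 2 with $\Delta=0$ and Theorem 3 with $\log J\le s\log P$. For the lower bounds in (b), encode $S_1,S_2$ in two disjoint groups of $s$ covariates, set the other covariates to zero, and apply Theorem 4. For the lower bound in (a), take $X$ constant, $W$ a fair coin and $Y=\pm1$ with conditional mean $\tau W$. The samples with $\tau=0$ and $\tau=1/(2\sqrt N)$ have Kullback–Leibler divergence at most $1/4$, so Le Cam's two-point bound applies. ∎

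*Sketch Proof of Theorem 4(a):* View each unit as an edge joining its $S_1$-stratum to its $S_2$-stratum. When $K\ge N^{1+\delta}$, the sample is a forest of small trees with high probability. We build two mixtures of populations whose effects differ by $2\eta$, with a different stratification correct in each. They agree exactly on trees with at most three edges, and to order $\eta^2$ on the larger trees. There are only $O(N^4/K^3)$ larger trees, so the mixtures cannot be distinguished when $\eta^4N^4/K^3$ is small.

The number four arises algebraically. By duality, an obstruction to the construction would give a nonzero symmetric matrix, indexed by the units of a tree, with zero diagonal and zero row sums. The smallest such matrix has order four, and the matrix of the quadratic form $U_{\rm bal}$ is an example.

### 2.5 Implications of effect modification

The constant effect in (1) cannot simply be dropped. With unrestricted effect modification, Zeng et al. (2024, Theorem 2) show that the minimax root mean squared error for the average effect is at least of order $K/(N\log N)$ for $K\lesssim N\log N$. This holds even for a known stratification. Root-$N$ estimation is then impossible for $\kappa>1/2$, and consistency is impossible for $\kappa>1$. Several of the methods cited in Section 1 allow effect modification, and our results do not improve on them in that larger model.

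### 2.6 Confidence sets

Chain matching gives a confidence set that accounts for selection in finite samples. Let $T(S,S')$ be the size of the quadruplet family. Retain $t\in[-2,2]$ if some $(S,r)$ satisfies

$$
\max\Big\{\big|\bar U_r^{S,S'}\big|,\big|\bar G_r^{S,S'}(t)\big|\Big\}\le\sqrt{\frac{32\log(4J/\alpha)}{T(S,S')}}\qquad\text{for every }S'.
$$

At a correct $(S,r)$ and $t=\tau$, these are $2J$ averages of conditionally independent, centered variables bounded by 4. By Hoeffding's inequality, the set covers $\tau$ with probability at least $1-\alpha$ for every $N$, provided (1) holds and the library contains a balancing or prognostic stratification.

## 3 Discussion

For a constant effect, the nonparametric double robustness identified by Antonelli et al. (2018) has precise statistical limits. Under the assumptions of Theorem 1(a), not knowing the relevant covariates, the functional form or which score is sparse costs only a constant factor. Once the number of covariate patterns exceeds $N$ by a polynomial factor, even a choice between two adjustment sets costs a power of $N$. For $N^{4/3}\ll K\ll N^2$, adjusting for the correct set would be consistent, yet no estimator that must work with both candidates is uniformly consistent.

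Several questions remain. We have not described the transition inside the window $K=N^{1+o(1)}$, and we do not know whether the powers of $s\log P$ in Theorem 1(b) are necessary. The condition $\ell^8\le N$ and the constants have not been optimized. The estimators require exhaustive search, and we have not studied them numerically. Our theorems also do not analyze the original lasso matching estimator.

## A Proof of Theorem 2

Since $|\hat\tau_{\rm st}-\tau|\le4$, we may assume that $N$ exceeds a constant, and in particular that $\ell\ge2$. We condition on the covariates until the last step and identify functions with their vectors of sample values.

We use Hoeffding's inequality and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $Z$ has independent centered coordinates bounded by 3 and $\Pi$ is an orthogonal projection of rank $r$, then for $x>0$

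$$
\Pr\big\{|Z'\Pi Z-E\,Z'\Pi Z|>C(\sqrt{rx}+x)\big\}\le2e^{-x}. \tag{2}
$$

Put $\xi=W-\varphi$ and $\zeta=Y-\Psi-\tau W$. The pairs $(\xi_i,\zeta_i)$ are independent and centered, with $|\xi_i|\le1$, $|\zeta_i|\le2$ and $E\xi_i\zeta_i=0$. Thus $E\,\xi'\Pi\zeta=0$. Applying (2) to $\xi+\zeta$ and $\xi-\zeta$ gives

$$
\Pr\big\{|\xi'\Pi\zeta|>C(\sqrt{rx}+x)\big\}\le4e^{-x}. \tag{3}
$$

**Step 1: The selection depends little on the noise.** There are at most $(J+1)^{4\ell}\le e^{4\ell^2}$ sets of size at most $4\ell$. Expand $\|Q_AW\|^2$ and $\|Q_AY\|^2$ around the means of $W$ and $Y$. Apply (2) to the quadratic parts and Hoeffding's inequality to the linear parts, with $x=5\ell^2$. On an event $\mathcal E$ of probability at least $1-C/N$, all these squared norms are within $C\ell\sqrt N$ of their expectations.

Write $\bar\Gamma=E\Gamma$. Let $p(A)$ be the selection probabilities, and let $\bar p(A)$ be their counterparts computed from $\bar\Gamma$. The latter depend only on the covariates. On $\mathcal E$ we have $5\ell^3|\Gamma-\bar\Gamma|\le C\ell^4/\sqrt N\le C$, and therefore

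$$
p(A)\le C\bar p(A)\qquad\text{for all }A. \tag{4}
$$

For $|A|\le4\ell$ we also have $E\|Q_AW\|^2\ge\epsilon(1-\epsilon)\operatorname{tr}Q_A\ge\epsilon N/4$, because $4\ell K\le N/2$. So on $\mathcal E$, all the denominators $W'Q_AW$ are at least $\epsilon N/8$.

Call $A$ *good* if $\bar\Gamma(A)\le\min\bar\Gamma+2/\ell$. The draw satisfies $\Gamma(\hat A)\le\min\Gamma+1/\ell$ except with probability at most $e^{4\ell^2-5\ell^2}\le1/N$. On $\mathcal E$ this implies that $\hat A$ is good, since $\ell^2/\sqrt N\le N^{-1/4}$.

**Step 2: A fixed good set.** Fix an index $j_*$ and $h\in H_{j_*}$, and let $\rho=\min(\|\varphi-h\|,\|\Psi-h\|)$. For a good set $A$, put

$$
B=A\cup\{j_*\},\qquad B_k=B\cup\{k\},\qquad \Pi_k=Q_B-Q_{B_k}.
$$

Each $\Pi_k$ is an orthogonal projection of rank at most $K$. Since $\bar\Gamma(\emptyset)\le2$, we have $|A|\le2\ell+2$ and $|B_k|\le4\ell$. Hence $\bar\Gamma(B_k)\ge\bar\Gamma(A)-2/\ell$, which implies

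$$
E\big(\|\Pi_kW\|^2+\|\Pi_kY\|^2\big)\le4N/\ell.
$$

By Jensen's inequality and $|\tau|\le2$, both $\|\Pi_k\varphi\|$ and $\|\Pi_k\Psi\|$ are at most $6\sqrt{N/\ell}$.

For a matrix $\Pi$, write $M(\Pi)=\xi'\Pi\Psi+\varphi'\Pi\zeta+\xi'\Pi\zeta$. Then

$$
W'Q_{B_k}(Y-\tau W)=\varphi'Q_{B_k}\Psi+M(Q_B)-M(\Pi_k).
$$

The first term is at most $\rho\sqrt N$ in absolute value, because $Q_{B_k}h=0$. Hoeffding's inequality and (3) give $E|M(Q_B)|\le C\sqrt N$. With a union bound over the $J\le e^\ell$ values of $k$, they also give

$$
E\max_k|M(\Pi_k)|\le C\big(\sqrt{N/\ell}\,\sqrt\ell+\sqrt{K\ell}+\ell\big)\le C\sqrt N.
$$

Thus $D_A=\max_k|W'Q_{B_k}(Y-\tau W)|$ satisfies $ED_A\le C\sqrt N(1+\rho)$.

**Step 3: Conclusion.** Let $\hat j$ be the index chosen in the second step of the estimator. Compare both $\hat\tau_{\rm st}$ and $\tau$ with $\hat\tau_{\hat A\cup\{\hat j,j_*\}}$. Since $(j_*,\tau)$ is feasible in the minimization,

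$$
|\hat\tau_{\rm st}-\tau|\le2\max_k|\hat\tau_{\hat A\cup\{j_*,k\}}-\tau|.
$$

If $\mathcal E$ holds and $\hat A$ is good, the right side is at most $CD_{\hat A}/N$. By (4),

$$
E|\hat\tau_{\rm st}-\tau|\le\frac CN+\frac CN\sum_{A\ \rm good}\bar p(A)\,ED_A\le\frac{C(1+\rho)}{\sqrt N}.
$$

Now average over the covariates. By Jensen's inequality, $E\rho/\sqrt N$ is at most the smaller of the $L^2$ distances from $h$ to $\varphi$ and to $\Psi$. Taking the infimum over $j_*$ and $h$ finishes the proof. ∎

## B Proof of Theorem 3

We first show that there are many chains under every covariate distribution.

**Lemma 2:** *Let $K\ge N\ge4$ and $q\in\{3,4\}$, and put $T_q=c_0N^q/K^{q-1}$ for a small absolute constant $c_0$. For any $S,S'$ and any law of $X$, with probability at least $1-4e^{-T_q}$, every maximal family of disjoint $(S,S')$-chains of $q$ units has at least $T_q$ members.*

*Proof:* Using an auxiliary uniform variable for each unit, split each stratum of probability $p$ into $\lceil pK\rceil$ equally likely *cells*. Each stratification then has at most $2K$ cells, each of probability at most $1/K$.

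Repeatedly delete any cell, of either stratification, whose undeleted part has probability below $1/(8K)$. There are at most $4K$ deletions, so the remaining set $\mathcal G$ has probability at least $1/2$. Every cell that meets $\mathcal G$ does so in probability at least $1/(8K)$.

Take $q$ disjoint batches of $n=\lfloor N/4\rfloor$ units, and put $m_j=4K\{n/(32K)\}^j$. Suppose that $\mathcal G_j\subset\mathcal G$ is determined by the first $j$ batches and has probability at least $m_j/(8K)$. This holds for $\mathcal G_0=\mathcal G$.

Scan batch $j+1$ in order. Accept a unit if it lies in $\mathcal G_j$ and shares neither of its cells with a unit already accepted from this batch. While fewer than $m_j/32$ units have been accepted, the conditional acceptance probability is at least

$$
\frac{m_j}{8K}-\frac{m_j}{32}\cdot\frac2K=\frac{m_j}{16K}.
$$

We have $m_{j+1}=nm_j/(32K)\le m_j/32$. By the Chernoff bound, at least $m_{j+1}$ units are accepted, except with probability at most $e^{-m_{j+1}/4}$.

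Let $\mathcal G_{j+1}$ be the part of $\mathcal G$ covered by the cells of the accepted units. We use their $S'$-cells after batches 1 and 3, and their $S$-cells after batch 2. These cells are distinct, so $\mathcal G_{j+1}$ has probability at least $m_{j+1}/(8K)$.

Each unit accepted after the first batch is linked to exactly one accepted unit of the previous batch, and distinct units have distinct predecessors. Tracing back from batch $q$ gives at least $m_q$ disjoint chains. A maximal family must meet each of them, so it has at least $m_q/4$ members. Finally, $m_q/4\ge T_q$ for small $c_0$. ∎

**Proof of (a).** If $T_4<4\log J$, the claim follows from $|\hat\tau_4-\tau|\le4$. Otherwise, all $J^2$ families have at least $T_4$ members, except with probability at most $4e^{-T_4/2}$. Condition on covariates for which this holds.

Consider the averages of $U_{\rm bal}$, $U_{\rm prog}$, $G_{\rm bal}(0)$, $G_{\rm prog}(0)$ and $(W_2-W_3)(W_2-W_1)$ over each family. Let $\nu$ be the largest deviation of any of these averages from its conditional mean. The chains within a family are independent and the statistics are bounded by 4. Hence $\nu\le8$ and

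$$
E\nu\le C\sqrt{\log J/T_4}.
$$

Each $\bar G_r(t)$ is within $3\nu$ of its mean, uniformly over $|t|\le2$.

Let $S_*$ be correct in the role $r_*$. Lemma 1 gives $\Lambda(S_*,r_*,\tau)\le3\nu$, so the minimizer $(\hat S,\hat r,\hat\tau_4)$ also has $\Lambda\le3\nu$. Consider the family for $(\hat S,S_*)$, and average the formulas of Lemma 1 over it. The formula for $U_{\hat r}$ has average at most $4\nu$. The formula for $G_{\hat r}(t)$, evaluated at $t=\hat\tau_4$, has average at most $6\nu$ in absolute value. We bound the product term in the latter formula in three cases.

*Case 1: $\hat r\ne r_*$.* Units 1 and 2 share their $S_*$-stratum, so the product term is zero.

*Case 2: $\hat r=r_*={\rm bal}$.* Now $\varphi_1=\varphi_2$ and $\varphi_3=\varphi_4$, so the average of $(\varphi_2-\varphi_3)^2$ is at most $4\nu$. By the Cauchy–Schwarz inequality, the average absolute product term is at most $4\sqrt\nu$.

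*Case 3: $\hat r=r_*={\rm prog}$.* In the same way, the average of $(\Psi_2-\Psi_3)^2$ is at most $4\nu/\epsilon^4$. The average absolute product term is at most $2\sqrt\nu/\epsilon^2$.

In every case $\epsilon^2|\hat\tau_4-\tau|\le6\nu+4\epsilon^{-2}\sqrt\nu\le C\sqrt\nu$. Therefore

$$
E|\hat\tau_4-\tau|\le C(\log J/T_4)^{1/4}+16e^{-T_4/2}\le C(\log J/T_4)^{1/4}.
$$

**Proof of (b).** Repeat the argument with triplets and $T_3$, defining $\nu$ from $G_{\rm bal}(0)$ and $(W_2-W_3)(W_2-W_1)$ only. A balancing stratification shows that the minimized criterion is at most $3\nu$. In the family that pairs $\hat S$ with a prognostic stratification, the product term vanishes. Hence $\epsilon^2|\hat\tau_3-\tau|\le6\nu$, and $E|\hat\tau_3-\tau|\le C(\log J/T_3)^{1/2}$. ∎

## C Proof of Theorem 4

Fix $\delta$ and an integer $L\ge\max(4,2/\delta)$. Constants in this appendix may depend on $\delta$. Write $V=2W-1$.

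### C.1 Reduction to trees

A *base* consists of two finite probability spaces of *types*, $\mathcal A$ and $\mathcal B$, and a function $w\ge0$ on $\mathcal A\times\mathcal B$. Every type has positive probability, and $Ew>0$ under the product measure. A *kernel* on the base is a function $k(a,b,v,y)\ge0$, for $v,y\in\{-1,1\}$, with $\sum_{v,y}k=w$.

All trees below have at least one edge and are bipartite, with a left and a right side. Isomorphisms preserve the sides. For a tree $F$ with $|F|$ edges, give the vertices independent types, from $\mathcal A$ on the left and from $\mathcal B$ on the right. Let $a_e,b_e$ be the types at the ends of edge $e$. The *tree law* of $k$ is

$$
p^F\big((v_e,y_e)_{e\in F}\big)=\frac{E\prod_ek(a_e,b_e,v_e,y_e)}{E\prod_ew(a_e,b_e)}.
$$

A kernel also defines a mixture of populations. Given types $a_1,\dots,a_K,b_1,\dots,b_K$, put $Z=K^{-2}\sum_{i,j}w(a_i,b_j)$ and

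$$
\Pr\{X=(i,j),V=v,Y=y\}=\frac{k(a_i,b_j,v,y)}{K^2Z}. \tag{5}
$$

Draw the types from the prior with density $Z^N/EZ^N$ relative to independent types. Then draw $N$ independent observations from (5).

**Lemma 3:** *Let $k_0,k_1$ be kernels on the same base, with $w\le B\,Ew$ and $k_0,k_1\ge w/16$. Let $q\in\{3,4\}$. Suppose their tree laws agree when $|F|<q$ and differ pointwise by at most $B\eta^2$ when $|F|\le L$. If $K\ge N^{1+\delta}$, the total variation distance between the two mixture distributions of the sample is at most*

$$
C\big\{N^{-1}+N^{-2\delta}+\eta^2(N^q/K^{q-1})^{1/2}\big\},
$$

*where $C$ depends only on $B$ and $L$.*

*Proof:* Represent a unit with $X=(i,j)$ by an edge from left vertex $i$ to right vertex $j$. The prior density cancels the factor $Z^{-N}$ in the likelihood. So the mixture probability of a sample under $k_h$ is

$$
\frac{1}{K^{2N}EZ^N}\,E\prod_ek_h(a_e,b_e,v_e,y_e),
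$$

where the expectation is over independent types. This factorizes over the connected components of the graph.

Summing over treatments and outcomes shows that the covariates have the same law under both mixtures. Given the covariates, the components are independent, and a component that is a tree follows its tree law.

Tree laws with $|F|\le L$ are bounded below by $16^{-L}$. Their Kullback–Leibler divergence is at most their chi-squared divergence, hence at most $C\eta^4$, and it is zero when $|F|<q$. Let $M$ count the components with at least $q$ edges. If all components are trees with at most $L$ edges, Pinsker's inequality bounds the conditional total variation distance by $C\eta^2\sqrt M$.

It remains to control the graph. By Jensen's inequality $EZ^N\ge(Ew)^N$, so the prior probability that $Z<Ew/2$ is at most $2^{-N}$. For all other type assignments, each value of $X$ has probability at most $2B/K^2$, and each stratum has probability at most $2B/K$. Fix such an assignment.

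A connected set of $n$ edges can be ordered so that each edge after the first touches an earlier one. For $n\le L+1$, the expected number of such sets is therefore at most $CN^n/K^{n-1}$. This gives $EM\le CN^q/K^{q-1}$. It also shows that a component with more than $L$ edges occurs with probability at most $CN^{1-\delta L}\le C/N$.

Finally, the expected number of cycles of length $n\in[2,L]$, counting a repeated edge as a cycle of length two, is at most $CN^nK^nK^{-2n}\le CN^{-2\delta}$. Averaging the conditional bound proves the lemma. ∎

### C.2 Two lemmas for matching moments

Add to the base a function $m:\mathcal A\times\mathcal B\to[-1/2,1/2]$, and put $w_z=w(1+zm)/2$ for $z=\pm1$. A *coloured tree* $(F,z)$ has a sign $z_e$ on each edge. A *marked tree* $(F,z,I)$ also has a nonempty set $I$ of edges.

**Lemma 4:** *Fix $j\in\{1,2,3\}$. Let $c$ assign real coefficients to finitely many isomorphism classes of marked trees with $|I|=j$, where $|F|\le3$ if $j\ge2$. For functions $f$ on $\mathcal A$ and $g$ on $\mathcal B$, define*

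$$
\Phi(f)=\sum c(F,z,I)\,E\Big[\prod_{e\in F}w_{z_e}(a_e,b_e)\prod_{e\in I}f(a_e)\Big],
$$

*and define $\tilde\Phi(g)$ with $g(b_e)$ in place of $f(a_e)$. If $\Phi(f)\ge0\ge\tilde\Phi(g)$ for every base and all $m,f,g$, then $c=0$. The same holds for uncoloured trees, with $w$ in place of $w_z$.*

*Proof:* For a coloured tree $T$ rooted at a left vertex, let $t_T(a)$ be the expectation of $\prod_ew_{z_e}(a_e,b_e)$ given that the root has type $a$. We first show that these functions are linearly independent in the following sense. If a finite sum $\sum_T\beta_Tt_T$ over nonisomorphic rooted trees vanishes for every base and every $m$, then all $\beta_T$ are zero.

On fixed type spaces, the sum is a polynomial in the entries of $w_1$ and $w_{-1}$. It vanishes on a nonempty open set, so it vanishes identically. Given $T_0$, take the two vertex classes of $T_0$, with uniform probabilities, as the type spaces. Set $w_z(a,b)$ equal to a variable $x_e$ if $ab$ is an edge $e$ of colour $z$, and to zero otherwise. Evaluate at the root of $T_0$.

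The monomial $\prod_{e\in T_0}x_e$ occurs in $t_T$ exactly when some homomorphism $T\to T_0$ preserves root and colours and is bijective on edges. Such a map is onto the vertices, and the two trees have equally many vertices, so it is an isomorphism. Thus $\beta_{T_0}=0$. The same argument applies to right roots.

Now $\Phi(1)=\tilde\Phi(1)$, so both are zero. The constant function 1 therefore minimizes $\Phi$ and maximizes $\tilde\Phi$, and all their directional derivatives vanish there.

Fix one representative of each coloured tree. Spread each coefficient equally over the subsets $I$ in its class, obtaining numbers $c_I$ that are invariant under automorphisms. Put $r_e=\sum_{I\ni e}c_I$. The derivative of $\Phi$ at 1 in the direction $\gamma$ is

$$
\sum_{(F,z)}\ \sum_{\text{left vertices }o}\Big(\sum_{e\ni o}r_e\Big)E\big[\gamma(a)\,t_{(F,z,o)}(a)\big].
$$

This vanishes for every $\gamma$. By linear independence and invariance, $\sum_{e\ni o}r_e=0$ at every left vertex $o$ of every tree. Using $\tilde\Phi$ gives the same at every right vertex. Removing leaves one at a time shows that $r_e=0$ on every edge.

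If $j=1$ or $j=|F|$, each $c_I$ equals some $r_e$ and so is zero. The only other case is $j=2$ and $|F|=3$. There

$$
c_{12}+c_{13}=c_{12}+c_{23}=c_{13}+c_{23}=0,
$$

which again forces $c=0$. The uncoloured case has the same proof with one colour. ∎

A *block* is a base together with $m$, a function $f$ on $\mathcal A$ and a function $g$ on $\mathcal B$. The last two may be vector valued. A *signature* is a finite vector $\sigma_\eta$, defined for every block, each of whose coordinates is a difference of two expressions

$$
E\prod_{e\in F}w(a_e,b_e)\,\pi_e\big(\eta,m(a_e,b_e),f(a_e),g(b_e)\big), \tag{6}
$$

with $F$ a fixed tree and the $\pi_e$ fixed polynomials.

**Lemma 5:** *Suppose that no nonzero vector $c$ satisfies $c'\sigma_0\ge0$ for all blocks. Then there are $\eta_0>0$ and $B<\infty$ such that, for every $\eta\in[0,\eta_0]$, some block has $\sigma_\eta=0$, $w\le B\,Ew$ and $|f|,|g|\le B$.*

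*Proof:* By the supporting hyperplane theorem, zero is interior to the convex hull of the vectors $\sigma_0$. It is then interior to the hull of the signatures of finitely many blocks, say $n$ of them. By continuity, the hull of their vectors $\sigma_\eta^1,\dots,\sigma_\eta^n$ contains a fixed ball about zero for all small $\eta$.

For a small fixed $\theta>0$, that ball contains $-\theta/(1-\theta)$ times the mean of the $n$ vectors. Hence $\sum_i\lambda_i\sigma_\eta^i=0$ for some weights $\lambda_i\ge\theta/n$ that sum to one.

Form the disjoint union of the blocks, giving block $i$ probability $\lambda_i$ on each side. Within block $i$, keep $m,f,g$ and divide $w$ by $\lambda_i$. Between blocks, set $w=m=0$. The product in (6) vanishes unless all $|F|+1$ vertices have types in the same block. Block $i$ therefore contributes with weight $\lambda_i^{|F|+1}\lambda_i^{-|F|}=\lambda_i$, and the union has signature zero. The bounds hold because there are finitely many blocks and $\lambda_i\ge\theta/n$. ∎

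### C.3 Proof of part (a)

Let $f,g$ be real valued. We specify each kernel by giving the conditional law $k_h/w$ of $(V,Y)$.

| Case | Kernel | $E(V\mid a,b)$ | $E(Y\mid V,a,b)$ |
|---|---|---|---|
| Balancing | $k_0$ | $\eta g(b)$ | $m(a,b)$ |
| Balancing | $k_1$ | $\eta f(a)$ | $m(a,b)+\eta\{V-\eta f(a)\}$ |
| Prognostic | $k_0$ | $m(a,b)$ | $\eta g(b)$ |
| Prognostic | $k_1$ | $m(a,b)$ | $\eta\{f(a)+V\}$ |

For bounded $f,g$ and small $\eta$, every population (5) satisfies (1), and $k_h\ge w/16$. Under $k_0$, the stratification $S_2$ has the required role and $\tau=0$. Under $k_1$, the stratification $S_1$ has it and $\tau=2\eta$.

Put $(z,u)=(y,v)$ in the balancing case and $(z,u)=(v,y)$ in the prognostic case. Multiplying out, and using $v^2=1$, gives

$$
k_h=\tfrac12(w_z+\eta u\,d_{h,z}),\qquad d_{0,z}=w_zg,\qquad d_{1,z}=w_zf+\rho_z.
$$

Here $\rho_z=zw(1-\eta^2f^2)/2$ in the balancing case and $\rho_z=zw_z$ in the prognostic case. At $\eta=0$, the term $\rho_z$ involves neither $f$ nor $g$.

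The numerator of the tree law is

$$
2^{-|F|}\sum_{I\subset F}\eta^{|I|}\Big(\prod_{e\in I}u_e\Big)t_h(F,z,I),\qquad 
t_h(F,z,I)=E\Big[\prod_{e\in I}d_{h,z_e}\prod_{e\notin I}w_{z_e}\Big], \tag{7}
$$

with each factor evaluated at $(a_e,b_e)$. The term $I=\emptyset$ does not depend on $h$. Let the signature list $t_1-t_0$ for all classes of marked trees that have either $|F|\le3$, or $|I|=1$ and $|F|\le L$.

Suppose that $c\ne0$ and $c'\sigma_0\ge0$ for all blocks. Let $j$ be the largest value of $|I|$ with a nonzero coefficient, and form $\Phi,\tilde\Phi$ from the coefficients with $|I|=j$. Replacing $f$ by $xf$ gives

$$
c'\sigma_0=x^j\Phi(f)+O(x^{j-1})\qquad(x\to\infty),
$$

so $\Phi(f)\ge0$. Replacing $g$ by $xg$ instead gives $\tilde\Phi(g)\le0$. This contradicts Lemma 4.

Lemma 5 now supplies a block with $\sigma_\eta=0$ for every small $\eta$. By (7), its two tree laws agree when $|F|\le3$. When $|F|\le L$, only the terms with $|I|\ge2$ can differ. Since $w_z\le w$ and $|d_{h,z}|\le Cw$, the laws differ by at most $C\eta^2$.

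Apply Lemma 3 with $q=4$ and $\eta=c\min(1,K^{3/4}/N)$. For a small constant $c$ and large $N$, the total variation distance is at most $1/2$. Every estimator then satisfies

$$
E_0|\hat\tau|+E_1|\hat\tau-2\eta|\ge2\eta\,(1-\tfrac12)=\eta,
$$

where $E_h$ is the expectation under mixture $h$. Its maximal error is at least $\eta/2$. ∎

### C.4 Proof of part (b)

Now let $f=(f_1,f_2)$ and $g=(g_1,g_2)$. The function $m$ is not used. Under $k_0$, let $V$ have mean $\eta g_1(b)$, and let $Y$ have conditional mean $\eta g_2(b)$. Under $k_1$, let $V$ have mean $\eta f_1(a)$, and let $Y$ have conditional mean $\eta f_2(a)+\eta^2\{V-\eta f_1(a)\}$.

For bounded $f,g$ and small $\eta$, (1) holds and $k_h\ge w/16$. Under $k_0$, both scores are functions of $S_2$ and $\tau=0$. Under $k_1$, both are functions of $S_1$ and $\tau=2\eta^2$.

Put $f_0=g_0=1$, $f_3=f_1f_2+1-\eta^2f_1^2$ and $g_3=g_1g_2$. Then

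$$
k_1=\tfrac w4\big(f_0+\eta vf_1+\eta yf_2+\eta^2vyf_3\big),
$$

and $k_0$ has the same form in $g$. Expanding a tree law gives a sum over labellings $i_e\in\{0,1,2,3\}$ of the edges, with coefficients $E\prod_ew\,f_{i_e}(a_e)$ or $E\prod_ew\,g_{i_e}(b_e)$.

Let the signature list the differences of these coefficients for the following labellings:

- the single edge with label $3$;
- each of the two trees with two edges, centered on the left or on the right, with labels $11$, $22$, $12$, $30$ and $33$.

Suppose that $c'\sigma_0\ge0$ for all blocks. We index the coordinates of $c$ by these labels and show that all vanish.

First scale $(f_1,f_2)$, or $(g_1,g_2)$, by $x\to\infty$. The terms of degree four come only from the labels $33$. Taking $f_2=g_2=1$ before scaling, the uncoloured form of Lemma 4 with $j=2$ shows that both coefficients $c_{33}$ vanish.

The leading terms are now quadratic. They give a form in $(f_1,f_2)$ that is nonnegative, and a corresponding form in $(g_1,g_2)$ that is nonpositive. Taking $f_2=g_2=0$ and applying Lemma 4 with $j=2$ gives $c_{11}=0$ for both trees. Likewise $c_{22}=0$. Taking $f_2=g_2=1$ and applying Lemma 4 with $j=1$ gives $c_3=0$, and $c_{12}+c_{30}=0$ for each tree.

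In the remaining form in $f$, the two terms of the left-centered tree cancel, because its edges share their left type. With $w=1$, the right-centered tree contributes $c_{30}\operatorname{cov}(f_1,f_2)$. The covariance can take either sign, so this $c_{30}$ is zero. The form in $g$ gives the same conclusion for the left-centered tree. Hence $c=0$.

Lemma 5 supplies a block with $\sigma_\eta=0$. As in the proof of that lemma, take its union, with equal weights, with a copy in which $f_1,f_2,g_1,g_2$ are negated. Negation leaves $f_3$, $g_3$ and the signature unchanged. In the union, every coefficient with an odd number of labels in $\{1,2\}$ vanishes, on every tree.

For $|F|\le2$, every remaining labelling is either all zero or listed in the signature, so the two tree laws agree. For $|F|\le L$, every remaining nonzero labelling carries a factor $\eta^2$, so the laws differ by at most $C\eta^2$.

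Apply Lemma 3 with $q=3$ and $\eta^2=c\min(1,K/N^{3/2})$. For a small constant $c$ and large $N$, the total variation distance is at most $1/2$. As in part (a), every estimator has maximal error at least $\eta^2/2$. ∎
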